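# The Price of Small Singular Values: How Many Penalized Heads Replace One Sharp Attention Head?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Singular Value Penalization (MSVP) shrinks the query, key and value matrices of each attention head, but leaves the output projection free. Several lightly penalized heads might therefore combine to imitate one heavily penalized head. We determine how many are needed. Call twice the spectral norm of the query–key matrix the *sharpness* of a head. On $N\ge3$ tokens, replacing a head of sharpness $a$ to accuracy $\varepsilon$ takes, in the worst case, $(1+o(1))\log(1/\varepsilon)/g_N(a,b)$ heads of sharpness $b<a$. Here $g_N$ is the Green function of the region where no softmax denominator with $N$ terms can vanish. We evaluate this cost up to absolute constants. It is exponential in the sharpness up to about $\log N$, and polynomial beyond, with exponent $\pi/(2\arctan(\pi/\log(N-1)))$. We also determine the exact growth exponent of the output weights, and the head count under an MSVP budget.

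## 1 Introduction

A common way to make a Vision Transformer (ViT) more robust is to limit the spectral norms of its attention weights. SpecFormer, due to Hu et al. [1], does so with MSVP, which adds the squared maximum singular values of $\mathbf W^Q,\mathbf W^K,\mathbf W^V$ to the loss, head by head. Its authors argue that this restricts the model less than redesigning attention does.

How much does it restrict the model? A head with small query and key matrices attends diffusely. However, the unpenalized output projection can subtract such heads from one another and amplify what remains. This leads to our question: **can a layer recover a sharp head from diffuse ones, and at what cost?**

We show that it always can, and we find the cost.

- **Heads.** We determine the number of heads, with its leading constant as $\varepsilon\to0$, for every $N\ge3$ (Theorem 1). We estimate that constant uniformly in all parameters (Theorem 2).
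- **Budget.** Every positive MSVP budget below the target's own cost requires asymptotically the same number of heads (Corollary 1).
- **Output weights.** With unlimited heads, we determine the power of $1/\varepsilon$ at which the output weights must grow (Theorem 3).
- **Fixed accuracy.** For a layer serving all sequence lengths, we determine the head count up to absolute constants without taking a limit (Theorem 4).

The main step is an inversion argument. If a combination of heads is accurate on real inputs, then an associated rational function is small at *every complex zero of every softmax denominator*. This forces extrapolation in the temperature to be optimal among all choices of heads.

## 2 Related Work

### 2.1 Spectral Control and Expressivity of Attention

Spectral norm regularization was proposed by Yoshida and Miyato [2]. Lipschitz bounds for attention appear in [1,3,4,5]. Hahn [6] and Veličković et al. [7] show that, with fixed weights, a single token loses its influence as the input grows. Their bounds on the output depend on the value and output weights, so they do not limit cancellation between heads.

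Hsu [8] and Rajaraman et al. [9] bound the number of heads needed for Boolean functions by viewing heads as rational functions. Our lower bound in Theorem 4 shares this viewpoint, and adds the location of the poles.

### 2.2 Complex Zeros and Extrapolation

Extrapolating a partition function through a zero-free region is the idea of Barvinok's interpolation method [10]. Sao [11] uses the zero-free strip of the softmax denominator to study step sizes. The zero $\log(N-1)+i\pi$ also features in a problem of Stolarsky treated by Balasubramanian [12]. Huang and Chen [13] interpolate in the temperature to compute attention quickly.

Interpolation with Blaschke products is classical [14]. Trefethen [15] quantifies the conditioning of analytic continuation, including its exponential deterioration along a strip. Our upper bounds apply these known tools. The new parts are the description of the zero set and the matching lower bounds for attention.

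## 3 Preliminaries

Tokens $\mathbf x_1,\dots,\mathbf x_N$ lie in the closed unit ball of $\mathbb R^d$. Other radii follow by rescaling. A head of width $D$ computes
$$
\operatorname{Attn}_{\mathbf A,\mathbf M}(\mathbf X)_i=\frac{\sum_j e^{\mathbf x_i^\top\mathbf A\mathbf x_j}\,\mathbf M\mathbf x_j}{\sum_j e^{\mathbf x_i^\top\mathbf A\mathbf x_j}},\qquad \mathbf A=\frac{\mathbf W^Q(\mathbf W^K)^\top}{\sqrt D},\quad \mathbf M=(\mathbf W^V\mathbf W^O)^\top .
$$
Its **sharpness** is $2\|\mathbf A\|_2$. A layer is a sum of heads. The distance between two layers is the largest Euclidean distance between their outputs, over all inputs and positions. The MSVP penalty of a layer is
$$
\sum_h\big[\sigma_{\max}^2(\mathbf W^Q_h)+\sigma_{\max}^2(\mathbf W^K_h)+\sigma_{\max}^2(\mathbf W^V_h)\big].
$$
For given $(\mathbf A_h,\mathbf M_h)$, its infimum is $\sqrt D$ times the sum of the sharpnesses. Indeed, the first two terms total at least $2\sqrt D\|\mathbf A_h\|_2$, with equality for a balanced singular value decomposition. The third can be scaled into $\mathbf W^O_h$.

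A **target** is a head of sharpness at most $a$ with $\|\mathbf M\|_2\le1$.

**Definition 1 (Replacement Costs).** Let $0<b<a$. Each quantity below is a worst case over targets.

- $E_N(a;b_1,\dots,b_H)$ is the infimal distance to an $H$-head layer whose $h$-th head has sharpness at most $b_h$.
- $H_N(a,b,\varepsilon)$ is the least $H$ with $E_N(a;b,\dots,b)<\varepsilon$.
- $V_N(a,b,\varepsilon)$ is the infimum of $\sum_h\|\mathbf M_h\|_2$ over layers within distance $\varepsilon$ that have any number of heads of sharpness at most $b$.

The replacing heads are otherwise arbitrary. All results hold for every $d,D\ge1$, with constants independent of both.

We use the *two-constants theorem* [16]. Let $f$ be bounded and holomorphic on a domain, with boundary modulus at most $m$ on a boundary set $I$ and at most $m'$ elsewhere. Then $|f(z)|\le m^{\omega}(m')^{1-\omega}$, where $\omega$ is the harmonic measure of $I$ at $z$.

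## 4 Theoretical Analysis

Fix $N\ge3$ and put
$$
L=\log(N-1),\qquad \theta=\arctan(\pi/L),\qquad \gamma_N=\frac{\pi}{2\theta}.
$$

**Definition 2 (Zero-Free Region).** For $s\in[0,1]^N$, let $Z_s(t)=\sum_j e^{ts_j}$. Let $\mathcal Z$ be the set of all complex zeros of all these functions, and let $\Omega=\mathbb C\setminus\mathcal Z$.

The set $\mathcal Z$ is closed and misses $\mathbb R$. It is preserved by conjugation, by $z\mapsto-z$ (replace $s$ by $1-s$), and by $z\mapsto\lambda z$ for $\lambda\ge1$. Thus $\Omega$ is a symmetric star-shaped domain.

Let $\psi$ map $\Omega$ conformally onto $\{|\operatorname{Im}w|<\pi/2\}$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ is real and increasing on $\mathbb R$. The Green function $g=g_N$ of $\Omega$ satisfies
$$
g(a,t)=\log\coth\frac{\psi(a)-\psi(t)}2\qquad(t<a),
$$
which increases with $t$.

**Theorem 1 (Exact Head Count).** *Let $0<b<a$ and $\delta>0$. There is $C=C(N,a,b,\delta)$ such that, for all $H$ and all $b_1,\dots,b_H\in(0,b]$,*
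$$
\Big|\log E_N(a;b_1,\dots,b_H)+\sum_{h=1}^H g_N(a,b_h)\Big|\le\delta H+C .
$$
*In particular,*
$$
\lim_{\varepsilon\to0}\frac{H_N(a,b,\varepsilon)}{\log(1/\varepsilon)}=\frac1{g_N(a,b)}.
$$

Each head therefore contributes a definite amount of accuracy, and the contributions add. The next theorem evaluates them.

**Theorem 2 (Size of the Constant).** *For $0\le b<a$, set*
$$
\rho=\psi(a)-\psi(b),\qquad \ell=\int_b^a\min\Big\{\frac12,\frac{\gamma_N}{t}\Big\}\,dt .
$$
*Then $\ell-7\le\rho\le\ell$ and $\sinh\rho\le1/g_N(a,b)\le e^\rho/2$. Hence $1+1/g_N(a,b)=\Theta(e^\ell)$, with absolute constants.*

The behavior changes at sharpness $2\gamma_N=\log N+O(1)$:

| Range | $e^\ell$ |
|---|---|
| $a\le2\gamma_N$ | $e^{(a-b)/2}$ |
| $b\le2\gamma_N\le a$ | $e^{-b/2}\big(ea/(2\gamma_N)\big)^{\gamma_N}$ |
| $2\gamma_N\le b$ | $(a/b)^{\gamma_N}$ |

For the 197 tokens of a standard ViT, $\gamma_N\approx2.93$.

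MSVP charges for the *sum* of the sharpnesses, which produces an all-or-nothing effect.

**Corollary 1 (Cost of an MSVP Budget).** *Allow only layers with penalty at most $P$. If $P>\sqrt D\,a$, one head reproduces any target exactly. If $0<P<\sqrt D\,a$, the number of heads needed for accuracy $\varepsilon$ is*
$$
(1+o(1))\,\frac{\log(1/\varepsilon)}{g_N(a,0)}\qquad(\varepsilon\to0).
$$
*The leading term does not depend on $P$.*

**Theorem 3 (Exact Growth of the Output Weights).** *Let $0<b<a$, and let $\omega$ be the harmonic measure of $[-b,b]$ at $a$ in $\Omega\setminus[-b,b]$. Then*
$$
\lim_{\varepsilon\to0}\frac{\log V_N(a,b,\varepsilon)}{\log(1/\varepsilon)}=\frac1\omega-1\ \ge\ e^\rho-1 .
$$

Finally, define $E_\infty$ like $E_N$, but require one layer to be accurate for all sequence lengths.

**Theorem 4 (All Lengths, Any Accuracy).** *Let $0<b<a$ and $\zeta=\tanh\frac{a-b}4$. For every number $H\ge1$ of heads,*
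$$
\tfrac14\,\zeta^{H}\le E_\infty(a;b,\dots,b)\le2\,\zeta^{H/2}.
$$
*Thus, for $a-b\ge1$ and $\varepsilon\le1/8$, the head count is $\Theta(e^{(a-b)/2}\log(1/\varepsilon))$, with absolute constants.*

**Comparison with Existing Bounds.** The bounds in [1,3–7] need control of the value and output weights, whereas Theorems 1 and 4 need none. The degree arguments of [8,9] allow arbitrary weights, so they give no obstruction for a target that is itself one head. The strip of [11] leads to a cost exponential in $a-b$, which Theorems 1 and 2 show to be far from optimal beyond $\log N$. The lower bounds of [15] range over all bounded holomorphic functions. Attention on $N$ tokens supplies only a finite-parameter family, and we prove that this family is already as hard to extrapolate.

## 5 Head Extrapolation

This section proves the three upper bounds. The remaining proofs are in the appendices.

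Fix a target, an input and a position $i$. Put $s_j=\frac12+\mathbf x_i^\top\mathbf A\mathbf x_j/a\in[0,1]$ and
$$
G(t)=\frac{\sum_j e^{ts_j}\mathbf M\mathbf x_j}{Z_s(t)}.
$$
The target outputs $G(a)$. For real $t$ and $c$, the head $(t\mathbf A/a,\,c\mathbf M)$ has sharpness at most $|t|$ and outputs $cG(t)$. We therefore seek real nodes and coefficients, independent of $G$, with $G(a)\approx\sum_hc_hG(t_h)$.

The functions $G$ are holomorphic on $\Omega$. By compactness of $[0,1]^N$, they are uniformly bounded on each compact subset. For $|y|<\pi$ we also have
$$
\operatorname{Re}\big(e^{-iy/2}Z_s(x+iy)\big)\ge\cos(y/2)\,Z_s(x),\qquad\text{so}\qquad\|G(x+iy)\|\le\frac1{\cos(y/2)}.\tag{1}
$$
Let $\chi=\tanh\frac{\psi-\psi(a)}2$. It maps $\Omega$ onto the unit disc, and $|\chi(t)|=e^{-g(a,t)}$. For $r<1$, let $C_r$ bound all $\|G\|$ on $K_r=\{|\chi|\le r\}$.

### 5.1 Few Heads (Theorem 1)

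Choose distinct $t_h\in(0,b_h]$ and $r\in(|\chi(0)|,1)$. Put
$$
w_h=\chi(t_h),\qquad B(w)=\prod_h\frac{r(w-w_h)}{r^2-w_hw},
$$
so that $|B|=1$ on $|w|=r$. The residue theorem gives
$$
\frac1{2\pi i}\oint_{|w|=r}G(\chi^{-1}(w))\frac{B(0)}{wB(w)}\,dw=G(a)-\sum_hc_hG(t_h),\qquad c_h=-\frac{B(0)}{w_hB'(w_h)}\in\mathbb R.
$$
The error is at most $C_r|B(0)|=C_r\,r^{-H}\exp(-\sum_hg(a,t_h))$. Take $r\ge e^{-\delta}$ and let $t_h\to b_h$. ∎

### 5.2 Small Output Weights (Theorem 3)

Let $I=[-b,b]$. For $r$ near $1$, let $\omega_r$ be the harmonic measure of $I$ at $a$ in $\{|\chi|<r\}\setminus I$. For $f$ holomorphic on $\Omega$, the two-constants theorem gives, in supremum norms,
$$
|f(a)|\le\|f\|_{K_r}^{1-\omega_r}\|f\|_I^{\omega_r}\le\varepsilon\|f\|_{K_r}+\varepsilon^{1-1/\omega_r}\|f\|_I .
$$
By Hahn–Banach, $f(a)=\int f\,d\nu_0+\int f\,d\nu$ for all such $f$. Here $\nu_0$ is a measure on $K_r$ of total variation at most $\varepsilon$, and $\nu$ is a measure on $I$ of total variation at most $\varepsilon^{1-1/\omega_r}$.

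Hence $\|G(a)-\int G\,d\nu\|\le C_r\varepsilon$. The functions $G$ are real and equicontinuous on $I$. We may therefore take the real part of $\nu$ and move it onto a fine grid, at an extra error of $\varepsilon$. Rescale $\varepsilon$ and let $r\to1$, so that $\omega_r\to\omega$. ∎

### 5.3 All Sequence Lengths (Theorem 4)

Use the disc coordinate $z=\tanh\frac{t-b}4$ on the strip $|\operatorname{Im}t|<\pi$. Then $t=a$ becomes $z=\zeta$, and (1) becomes $\|G\|\le|1-z^2|/(1-|z|^2)$. For distinct negative $z_h$ close to $0$, the integral
$$
\frac1{2\pi i}\oint_{|z|=\sqrt\zeta}G\cdot\Big(\frac{1-\zeta}{1-z}\Big)^2\prod_h\frac{\zeta-z_h}{z-z_h}\,\frac{dz}{z-\zeta}
$$
equals $G(a)-\sum_hc_hG(t_h)$. The nodes $t_h\in(0,b)$ and the real coefficients $c_h$ are independent of $N$.

Bound the integrand in norm and let $z_h\to0$. By Cauchy–Schwarz,
$$
E_\infty\le\zeta^{H/2}\,\frac{2(1-\zeta)}{2\pi}\oint\frac{|dz|}{|1-z|\,|z-\zeta|}\le\zeta^{H/2}\,\frac{2(1-\zeta)\sqrt\zeta}{\sqrt{(1-\zeta)(\zeta-\zeta^2)}}=2\zeta^{H/2}.\qquad∎
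$$

## 6 Conclusion

Any attention head can be approximated by layers with arbitrarily small MSVP penalty. The cost reappears in the number of heads and in the output weights, and one planar domain determines both rates exactly.

These are worst-case statements about one layer, in exact arithmetic and without positional biases. The lower bounds use tokens inside the ball, and we do not claim them for tokens confined to a LayerNorm sphere. Theorems 1 and 3 fix $N,a,b$ as $\varepsilon\to0$, so the head count at fixed accuracy and fixed $N$ remains open. We also do not address whether training finds these layers.

## References

1. X. Hu, R. Zheng, J. Wang, C. H. Leung, Q. Wu, X. Xie. SpecFormer: Guarding Vision Transformer robustness via maximum singular value penalization. arXiv:2402.03317.
2. Y. Yoshida, T. Miyato. Spectral norm regularization for improving the generalizability of deep learning. arXiv:1705.10941.
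3. H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. arXiv:2006.04710.
4. V. Castin, P. Ablin, G. Peyré. How smooth is attention? arXiv:2312.14820.
5. N. Yudin, S. Kudriashov, A. Gaponov, M. Rakhuba. Pay attention to attention distribution: A new local Lipschitz bound for transformers. arXiv:2507.07814.
6. M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
7. P. Veličković, C. Perivolaropoulos, F. Barbero, R. Pascanu. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104.
8. D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
9. R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
10. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
11. P. Sao. Ghosts of softmax: Complex singularities that limit safe step sizes in cross-entropy. arXiv:2603.13552.
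12. R. Balasubramanian. Zerofree region for exponential sums. arXiv:1106.3280.
13. Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055.
14. J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.
15. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097.
16. L. V. Ahlfors. *Conformal Invariants*. McGraw-Hill, 1973.

## Appendix A. Zeros of the Softmax Denominator

Write $\mathcal Z^+=\mathcal Z\cap\{\operatorname{Im}z>0\}$.

**Lemma 1.** *Let $z=x+iy$ with $y>0$.*

1. *If $z\in\mathcal Z$, then $y\ge\pi$ and $\pi|x|\le Ly$.*
2. *If $\pi|x|\le Ly$ and $y\ge\pi+\min\{\pi/2,\ 2\pi e^{\pi|x|/y}/N\}$, then $z\in\mathcal Z$.*
3. *Each $Z_s$ has at most one zero with $0<y<2\pi$, and such a zero is simple.*
4. *$\mathcal Z$ is the closure of its interior.*

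By parts 1 and 2,
$$
\mathcal Z^+=\bigcup_{\lambda\ge1}\lambda\mathcal Z_0,\qquad\text{where }\mathcal Z_0=\mathcal Z^+\cap\{\operatorname{Im}z\le3\pi/2\}\text{ is compact.}\tag{2}
$$

*Proof.* **Part 1.** The bound $y\ge\pi$ follows from (1). For the other bound, assume by symmetry that $\kappa=-x/y>0$. With $\varphi_j=y(s_j-\min s)$, a zero satisfies $\sum_je^{(-\kappa+i)\varphi_j}=0$. Therefore $\sum_jq(\varphi_j)=0$, where
$$
q(\varphi)=e^{-\kappa\varphi}(\cos\varphi+\kappa\sin\varphi),\qquad q'(\varphi)=-(1+\kappa^2)e^{-\kappa\varphi}\sin\varphi .
$$
The minimum of $q$ on $[0,\infty)$ is $-e^{-\kappa\pi}$, and some $\varphi_j$ is $0$. So $0\ge1-(N-1)e^{-\kappa\pi}$, which says $\kappa\pi\le L$.

**Part 2.** By symmetry and closedness, assume $\kappa=-x/y\in(0,L/\pi]$. Choose integers $n,m\ge1$ with $n+m=N-1$ and
$$
\frac n{m+1}\le e^{-\kappa\pi}\le\frac{n+1}m .
$$
For $\varphi\in[0,\pi]$, the nonzero number $w(\varphi)=n+e^{(-\kappa+i)\varphi}$ has a continuous argument $\alpha(\varphi)$. It satisfies $0\le\alpha\le\arcsin(1/n)\le\pi/(2n)$ and $\alpha(0)=\alpha(\pi)=0$.

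The function $|w|-me^{-\kappa(\pi+\alpha)}$ is nonnegative at $0$ and nonpositive at $\pi$. At a point where it vanishes,
$$
n+e^{(-\kappa+i)\varphi}+me^{(-\kappa+i)(\pi+\alpha)}=0 .
$$
Thus $Z_s(z)=0$ for the vector with $n$ entries $0$, one entry $\varphi/y$, and $m$ entries $(\pi+\alpha)/y$. Since $N\le(n+1)(1+e^{\kappa\pi})\le4ne^{\kappa\pi}$, the hypothesis gives $y\ge\pi+\pi/(2n)$. Hence $s\in[0,1]^N$.

**Part 3.** Assume the $s_j$ are not all equal, since otherwise there are no zeros. Fix $Y<2\pi$. Adding a small constant to all $s_j$ leaves the zeros unchanged, so assume $0<Ys_j<2\pi$. For $0<y<Y$,
$$
e^{-\pi x/y}\operatorname{Im}Z_s(x+iy)=\sum_j\sin(ys_j)\,e^{x(s_j-\pi/y)} .
$$
The factors $\sin(ys_j)$ and $s_j-\pi/y$ have opposite signs or both vanish. So this sum has strictly negative derivative in $x$. It has a root exactly when $\min s<\pi/y<\max s$, which defines an interval of $y$.

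Within $0<y<Y$, the set $\{\operatorname{Im}Z_s=0\}$ is therefore empty or a single smooth arc $x=x(y)$, and $Z_s'\ne0$ on it. Along that arc $Z_s$ is real with nonzero derivative, so it vanishes at most once. Let $Y\to2\pi$.

**Part 4.** By (2) and symmetry, it suffices to treat $z\in\mathcal Z_0$. By Hurwitz's theorem, $z$ is a limit of zeros $z'$ of functions $Z_s$, where $s\in(0,1)^N$ has distinct entries and $0<\operatorname{Im}z'<2\pi$. Such a zero is simple, and
$$
\frac{\partial z'}{\partial s_j}=-\frac{z'e^{z's_j}}{Z_s'(z')} .
$$
The phases $s_j\operatorname{Im}z'$ are at least three distinct numbers in $(0,2\pi)$, so they are not all congruent modulo $\pi$. These derivatives therefore span $\mathbb C$ over $\mathbb R$, and $z'$ is an interior point of $\mathcal Z$. ∎

## Appendix B. From Real Inputs to Complex Zeros

Let $F_s=Z_s'/Z_s$. Fix an integer $p=p(N)\ge1$ with
$$
(3/4)^{p-1}\,(3\pi/2)^2\,\frac2{\sin^2\theta}\le\frac12.\tag{3}
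$$

**Proposition 1 (Inversion).** *Let $\varepsilon>0$, and let $\mu$ be a finite real signed measure on $[-a,a]$ with*
$$
\Big|\int F_s\,d\mu\Big|\le\varepsilon\qquad\text{for all }s\in[0,1]^N.\tag{4}
$$
*Define*
$$
R(z)=\int\frac{t^p\,d\mu(t)}{z^p(z-t)},\qquad Q=\sup_{\mathcal Z}|R|,\qquad\Lambda=\varepsilon+\sup\{|R(z)|:|\operatorname{Im}z|\ge1\text{ or }|z|\ge2a\}.
$$
*Then $Q\le C\varepsilon^{1-\delta}\Lambda^\delta$ for every $\delta\in(0,1)$, where $C=C(N,a,\delta)$.*

*Proof.* Constants below do not depend on $\mu$, $\varepsilon$ or $s$.

**Step 1: removing the low-order terms.** Write $F_s(t)=\sum_kf_kt^k$ and $m_k=\int t^kd\mu$. By (1), $|F_s|\le2$ on the unit disc, so $|f_k|\le2$. Since $R(z)=\sum_{k\ge p}m_kz^{-k-1}$ for $|z|>a$, Cauchy's estimate gives $|m_k|\le\Lambda(2a)^{k+1}$ for $k\ge p$.

We have $F_{\xi s}(t)=\xi F_s(\xi t)$. So $\phi(\xi)=\int F_{\xi s}\,d\mu$ has Taylor series $\sum_kf_km_k\xi^{k+1}$, and $|\phi|\le\varepsilon$ on $[0,1]$. Let $\phi_0$ consist of the terms with $k<p$, and let $\phi_1=\phi-\phi_0$.

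Put $r=\min\{1,1/(4a)\}$. On the disc $|\xi|\le r$ we have $|\phi_1|\le2\Lambda$. The polynomial $\phi_0$, of degree at most $p$, is then bounded by $3\Lambda$ on $[0,r]$. Hence $|\phi|\le C\Lambda$ on the disc.

Choose an integer $n\ge(p+1)/\delta$ and put $\xi_0=\frac r2(\varepsilon/\Lambda)^{1/n}$. On $[0,\xi_0]$, the terms of $\phi$ of degree at least $n$ total at most $C\varepsilon(\xi/\xi_0)^n$. The remaining polynomial is thus bounded by $C\varepsilon$ there, so its coefficient of $\xi^k$ is at most $C\varepsilon\xi_0^{-k}$ in modulus.

It follows that $|\phi_1(\xi)|\le C\varepsilon(\xi/\xi_0)^{p+1}$ on $[0,\xi_0]$. The same bound holds on $[\xi_0,1]$, because $|\phi_1|\le\varepsilon+|\phi_0|$ there. Thus
$$
|\phi_1(\xi)|\le\eta\,\xi^{p+1}\quad(0\le\xi\le1),\qquad\eta=C\varepsilon^{1-\delta}\Lambda^\delta.\tag{5}
$$

**Step 2: isolating one zero.** Hadamard's factorization of $Z_s$ gives
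$$
F_s(t)-\sum_{k<p}f_kt^k=-\sum_w\frac{t^p}{w^p(w-t)},
$$
where $w$ runs over the zeros with multiplicity. The zeros of $Z_{\xi s}$ are $w/\xi$, and they come in conjugate pairs. Hence
$$
\phi_1(\xi)=-2\sum_{\operatorname{Im}w>0}\operatorname{Re}R(w/\xi).\tag{6}
$$
By Jensen's formula, $Z_s$ has at most $e\tau$ zeros in $|w|\le\tau$. Since $|w|\ge\pi$, this gives $\sum_w|w|^{-2}\le2e/\pi<2$. By Lemma 1(1), $\sum_w|\operatorname{Im}w|^{-2}\le2/\sin^2\theta$.

Let $S=\sup_{z\in\mathcal Z^+}(\operatorname{Im}z)^{p+1}|\operatorname{Re}R(z)|$. This is finite because $R=O(|z|^{-p-1})$ at infinity.

Given $z\in\mathcal Z^+$, use (2) to write $z=z_0/\xi$ with $z_0\in\mathcal Z_0$ and $0<\xi\le1$. Choose $s$ with $Z_s(z_0)=0$. By Lemma 1(3), $z_0$ is simple and every other zero in the upper half-plane has $\operatorname{Im}w\ge2\pi$. So (3) gives
$$
\sum_{\operatorname{Im}w>0,\ w\ne z_0}\Big(\frac{\operatorname{Im}z_0}{\operatorname{Im}w}\Big)^{p+1}\le\frac12 .
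$$
Separate the term $z_0$ in (6), apply (5), and multiply by $(\operatorname{Im}z_0/\xi)^{p+1}$. This yields
$$
2(\operatorname{Im}z)^{p+1}|\operatorname{Re}R(z)|\le(3\pi/2)^{p+1}\eta+S .
$$
Taking the supremum over $z$ gives $S\le C\eta$.

**Step 3: recovering the imaginary part.** Let $v$ be an interior point of $\mathcal Z^+$, and take a disc about $v$ contained in $\mathcal Z^+$. Its dilate by $\lambda\ge1$ lies in $\mathcal Z^+\cap\{\operatorname{Im}z\ge\lambda\pi\}$, where $|\operatorname{Re}R|\le C\eta\lambda^{-p-1}$. The interior gradient estimate for harmonic functions gives $|R'(\lambda v)|\le C_v\eta\lambda^{-p-2}$. Integrating from infinity,
$$
|R(\lambda v)|\le C_v\eta\qquad(\lambda\ge1).
$$

Now consider the disc $|z-v|<1$, slit along the radius pointing away from the origin. For each $\lambda\ge1$, the function $R(\lambda z)$ is bounded by $\Lambda$ on the disc and by $C_v\eta$ on the slit.

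The harmonic measure of the slit tends to $1$ at its tip $v$. It thus exceeds $1-\delta$ within a distance $d_\delta>0$ of $v$ that depends only on $\delta$. By the two-constants theorem,
$$
|R(\lambda z)|\le C_v\,\eta^{1-\delta}\Lambda^\delta\qquad(|z-v|<d_\delta,\ \lambda\ge1).
$$
By Lemma 1(4), finitely many such discs cover $\mathcal Z_0$. Using (2), conjugation and $\varepsilon\le\Lambda$, we obtain $Q\le C\varepsilon^{1-2\delta}\Lambda^{2\delta}$. Replace $\delta$ by $\delta/2$. ∎

## Appendix C. Proofs of the Lower Bounds

All lower bounds use one target: $\mathbf A=\frac a2\mathbf u\mathbf u^\top$ and $\mathbf M=\mathbf u\mathbf u^\top$, with $\mathbf u$ a unit vector. Suppose a layer with heads of sharpness at most $b$ is within $\varepsilon>0$ of it. Put
$$
t_h=2\mathbf u^\top\mathbf A_h\mathbf u,\qquad c_h=\mathbf u^\top\mathbf M_h\mathbf u,\qquad\mu=\delta_a-\sum_hc_h\delta_{t_h},
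$$
where $\delta_t$ denotes a point mass. Note that $|t_h|$ is at most the sharpness of head $h$.

For $s\in[0,1]^N$ with maximum $s^*$, take the tokens $\mathbf x_j=(1-2s^*+2s_j)\mathbf u$. At a position holding $\mathbf u$, the component of the error along $\mathbf u$ is
$$
(1-2s^*)\,\mu(\mathbb R)+2\int F_s\,d\mu .
$$
The choice $s=0$ gives $|\mu(\mathbb R)|\le\varepsilon$. Hence (4) holds.

The function $R$ is now rational and vanishes at infinity. It has a simple pole of residue $1$ at $a$, a pole of order at most $p$ at $0$, and at most simple poles at the nonzero $t_h$.

### C.1 Proof of Theorem 1

The maximum principle for subharmonic functions on $\Omega$ gives
$$
\log|R(z)|\le\log Q+g(z,a)+p\,g(z,0)+\sum_hg(z,t_h).\tag{7}
$$
As $z\to a$, the logarithmic singularities cancel. So $Q\ge c\exp(-\sum_hg(a,t_h))$, with $c=c(N,a)>0$.

Points with $|\operatorname{Im}z|\ge1$ or $|z|\ge2a$ lie at distance at least $\min\{1,a\}$ from $[-a,a]$. At those in $\Omega$, each Green function in (7) is bounded in terms of $N$ and $a$. At those in $\mathcal Z$, we have $|R|\le Q$. Thus
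$$
\Lambda\le\varepsilon+Qe^{C_0(H+1)},\qquad C_0=C_0(N,a).
$$
If $\varepsilon<Q$, Proposition 1 gives $Q^{1-\delta}\le C\varepsilon^{1-\delta}e^{\delta C_0H}$. If $\varepsilon\ge Q$, this inequality is trivial. Since $C_0$ does not depend on $\delta$, we conclude that for every $\delta>0$,
$$
\varepsilon\ge c(N,a,\delta)\exp\Big(-\delta H-\sum_hg(a,t_h)\Big).\tag{8}
$$
Finally, $g(a,t_h)\le g(a,b_h)$. Together with Section 5.1, this proves the theorem. ∎

### C.2 Proof of Corollary 1

The case $P>\sqrt D\,a$ follows from Section 3. Otherwise put $b=P/\sqrt D<a$. A layer within budget has $\sum_h|t_h|\le b$. Since $g(a,\cdot)$ is Lipschitz on $[-b,b]$,
$$
\sum_hg(a,t_h)\le Hg(a,0)+C .
$$
So (8) gives the lower bound. For the upper bound, apply Theorem 1 with $b_h=b/(2H)$. These heads can be realized within budget, and $g(a,b_h)\ge g(a,0)$. ∎

### C.3 Proof of Theorem 3

Let $\varepsilon\le1$ and $V=1+\sum_h\|\mathbf M_h\|_2$. The total variation of $\mu$ is at most $V$, so $\Lambda\le CV$.

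For small $\tau>0$, let $I_\tau$ be the closed $\tau$-neighborhood of $[-b,b]$. Let $\omega^{(\tau)}$ be its harmonic measure at $a$ in $\Omega\setminus I_\tau$. On that domain, $R\chi$ is bounded and holomorphic, and it equals $\chi'(a)\neq0$ at $a$. Its boundary modulus is at most $Q$ on $\partial\Omega$ and at most $C_\tau V$ on $\partial I_\tau$.

The two-constants theorem and Proposition 1 give
$$
|\chi'(a)|\le C\varepsilon^{\beta}V^{1-\beta},\qquad\beta=(1-\delta)(1-\omega^{(\tau)}).
$$
Thus $V\ge c\,\varepsilon^{-\beta/(1-\beta)}$. As $\delta,\tau\to0$, the exponent $\beta/(1-\beta)$ tends to $1/\omega-1$, matching Section 5.2.

It remains to bound $\omega$. Enlarging the slit to $(-\infty,b]$ only increases its harmonic measure. The map $(e^{2(\psi-\psi(b))}-1)^{1/2}$ takes $\Omega\setminus(-\infty,b]$ onto the right half-plane. It sends the slit to $(-i,i)$ and $a$ to $\sqrt{e^{2\rho}-1}$. Hence $\omega\le\frac2\pi\arcsin e^{-\rho}\le e^{-\rho}$. ∎

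### C.4 Proof of Theorem 4

Now (4) holds for every $N$. If $s$ is binary, with $y^2$ times as many zeros as ones, then $F_s(t)=e^t/(e^t+y^2)$. By density, the rational function
$$
f(y)=\int\frac{e^t}{e^t+y^2}\,d\mu(t)
$$
satisfies $|f|\le\varepsilon$ on $\mathbb R$.

Multiply $f$ by the factors $(y-ie^{t/2})/(y+ie^{t/2})$ for $t=a,t_1,\dots,t_H$. The product has no poles in the closed upper half-plane, so the maximum principle bounds it by $\varepsilon$ there. At $y=ie^{a/2}$ its modulus is
$$
\frac14\prod_h\tanh\frac{a-t_h}4\ \ge\ \frac14\zeta^H .
$$
Together with Section 5.3, this proves the theorem. ∎

## Appendix D. Proof of Theorem 2

Since $g(a,b)=2\operatorname{artanh}e^{-\rho}$, the bounds on $1/g$ follow from $u\le\operatorname{artanh}u\le u/(1-u^2)$.

By Lemma 1(1), $\Omega$ contains the strip $|\operatorname{Im}z|<\pi$ and the sector $|\arg z|<\theta$. These are mapped onto $\{|\operatorname{Im}w|<\pi/2\}$ by $z/2$ and $\gamma_N\log z$, respectively. The Schwarz–Pick lemma gives $\psi'(t)\le\min\{1/2,\gamma_N/t\}$ for $t>0$. Hence $\rho\le\ell$.

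For the reverse bound we use Ahlfors's length–area method [16]. Let $T=(b,a)\setminus[L,L+3\pi/2]$. To each $t\in T$ attach a curve of length $w(t)$, running through the upper half of $\Omega$ from $t$ to $\mathcal Z$.

- For $t<L$, take the vertical segment up to its first point in $\mathcal Z$. By Lemma 1(2), $w(t)\le\pi+\min\{\pi/2,\,2\pi e^t/N\}$. Thus $\pi/(2w(t))\ge\frac12-e^t/N$.
- For $t>L+3\pi/2$, take the arc of $|z|=t$ up to argument $\theta$. Its endpoint is in $\mathcal Z$, because $L+i\pi$ is a zero of $e^z+N-1$. Thus $\pi/(2w(t))=\gamma_N/t$.

The two families occupy disjoint regions. The image of each curve under $\psi$ starts in $[\psi(b),\psi(a)]$ and leaves every compact subset of the strip. It therefore has length at least $\pi/2$ inside the rectangle
$$
\Pi=[\psi(b)-\pi/2,\ \psi(a)+\pi/2]\times[0,\pi/2].
$$
By Cauchy–Schwarz, the integral of $|\psi'|^2\,\mathbf 1_{\{\psi\in\Pi\}}$ along the curve is at least $(\pi/2)^2/w(t)$. Integrating over $t$ gives
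$$
\Big(\frac\pi2\Big)^2\int_T\frac{dt}{w(t)}\le\operatorname{Area}(\Pi)=\frac\pi2(\rho+\pi).
$$
The omitted interval contributes at most $3\pi/4$ to $\ell$, and $\int_0^Le^t\,dt/N\le1$. Hence
$$
\rho\ge\ell-\pi-1-\frac{3\pi}4>\ell-7.\qquad∎
$$
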